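\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}

\title{Deep Convolutional Networks Are Universal at Linear Cost, and Unshared Networks Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Many of the best approximation bounds in deep learning use sparse networks whose connections depend on the target function. A deep convolutional neural network (CNN) has a single pattern of connections, fixed in advance. We show that this pattern contains all the others at linear cost. Every ReLU network on $\R^d$ with $W$ parameters, of any depth and with any connection graph, is reproduced exactly on any bounded set by a CNN with $O(W+d)$ free parameters. The CNN has one channel, three filter coefficients and one bias per layer, and no pooling or fully connected hidden layers. Each original parameter becomes a single filter coefficient. The same holds for images with $3\times3$ filters. We then prove that no fixed ReLU architecture in which every connection has its own weight has this property. Whatever its depth and the size of its real weights, such an architecture needs order $d\log d/\log\log d$ parameters to approximate all $[0,1]$-valued networks with $5d$ parameters better than a constant does.
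\end{abstract}

\section{Introduction and Main Results}

Zhou \cite{Zhou} proved that purely convolutional networks with one channel approximate every continuous function. His proof places a network with one hidden layer inside a deep CNN. He also drew attention to a difference between CNNs and the sparse networks of approximation theory \cite{BGKP, PV18}. Sparse networks attain optimal rates, but one has to know where to put their connections. In a CNN the connections are given, and only real numbers remain to be found.

What does it cost to fix the connections in advance? We answer this question for all ReLU networks at once. For the convolutional pattern the cost is a constant factor in the number of free parameters. For every pattern without weight sharing the factor is unbounded.

\bigskip

\noindent {\bf Notation and Concepts}

\medskip

\noindent {\bf Convolutional Networks.}

\medskip

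Let $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors and sequences. For sequences on $\Z$ write $(u{*}h)_i=\sum_k u_kh_{i-k}$. A \emph{mask} is a sequence supported in $\{-1,0,1\}$. Put $I_j=\{1-j,\ldots,d+j\}$, and regard $x\in\R^d$ as a sequence supported in $I_0$. A CNN of depth $J$ with masks $w^{(j)}$ and scalar biases $b^{(j)}$ is defined by $h^{(0)}=x$ and
$$
h^{(j)}_i=\sigma\left((w^{(j)}{*}h^{(j-1)})_i-b^{(j)}\right)\quad (i\in I_j),\qquad h^{(j)}_i=0\quad (i\notin I_j).
$$
Let ${\mathcal H}_J$ be the set of all functions $\sum_{i\in I_J}c_ih^{(J)}_i(x)$ obtained by varying the masks, the biases and $c$. There are $6J+d$ free parameters. After a shift of indices this is the network of \cite{Zhou} with the shortest filter length $s=2$, except that we do not allow any bias to depend on the position.

For a square image with $d$ pixels we use the same definition on $\Z^2$. The masks are then $3\times3$ arrays, and each layer adds a border of one pixel to the square.

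\medskip

\noindent {\bf General Architectures.}

\medskip

An \emph{architecture} $G$ on $\R^d$ is a finite directed acyclic graph with $d$ input nodes, any number of hidden nodes, and one output node. No edge enters an input node or leaves the output node. Every edge carries a real weight and every non-input node a real bias. The number of these parameters is the \emph{size} of $G$. A hidden node applies $\sigma$ to its bias plus the weighted sum of the values of its predecessors. The output node does the same without $\sigma$. We write $f_{G,\theta}$ for the function computed with the parameter vector $\theta$. Fully connected networks, sparse networks and networks with arbitrary skip connections are all of this form.

\bigskip

\noindent {\bf Mathematical Theory of Universal Architectures}

\medskip

Our first main result places every architecture inside a CNN with a comparable number of free parameters.

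\medskip

\noindent {\bf Theorem A.}
There are absolute constants $C,\delta>0$ with the following property. Let $G$ be an architecture on $\R^d$ of size $W$, and let $J\geq C(W+d)$. Then on every bounded set, every function $f_{G,\theta}$ coincides with a function in ${\mathcal H}_J$.

More precisely, for each $R\geq1$ one can single out $W$ filter coefficients $a_1,\ldots,a_W$ of the CNN and fix all its other parameters, so that the choice
$$
a_t=\delta\,\frac{\theta_t+R}{2R},\qquad t=1,\ldots,W,
$$
gives the output $f_{G,\theta}(x)$ for all $\theta\in[-R,R]^W$ and $x\in[-R,R]^d$. Both statements also hold for square images with $3\times3$ masks.

\medskip

The order $W+d$ is optimal for ${\mathcal H}_J$ on $[-1,1]^d$ when $W\geq5$. A neuron sees at most $2J+1$ consecutive inputs, so representing $\sigma(x_1+x_d)$ requires $2J+1\geq d$. An architecture of size $3m+1$ interpolates arbitrary values at $m$ points on the $x_1$-axis. A locally Lipschitz map from $\R^{6J+d}$ can be onto $\R^m$ only if $6J+d\geq m$.

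By Theorem A, every approximation bound for ReLU networks stated in terms of their size holds for purely convolutional networks. This includes the bounds for piecewise smooth and compositional functions in \cite{PV18, SH}. As another example, Siegel \cite{Siegel}, extending work of Yarotsky \cite{Yarotsky}, proved that networks of width $25d+31$ and depth $L$ approximate the unit ball of the Sobolev space $H^r([0,1]^d)$, $r>d/2$, with uniform error $O(L^{-2r/d})$. Hence
$$
\inf_{g\in{\mathcal H}_J}\|f-g\|_{C([0,1]^d)}\leq C_{d,r}\|f\|_{H^r}\,J^{-2r/d},\qquad r>d/2 .
$$
The exponent obtained in \cite{Zhou}, for integers $r>2+d/2$, is $\frac12+\frac1d$.

The second part of Theorem A transfers the parametrization too. Any loss of $G$ on $[-R,R]^W$ is the restriction of the loss of the CNN to a coordinate box. While $\theta$ stays in this cube, gradient descent on $a_1,\ldots,a_W$ is gradient descent on $\theta$ with a rescaled step size.

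Our second main result shows that no architecture of linear size can take the place of the CNN. Let $d=2n$ and write the input as $(x,y)$ with $x,y\in\R^n$. For a permutation $\pi$ of $\{1,\ldots,n\}$ set
$$
\varphi_\pi(x,y)=\sigma\Big(1-\sum_{i=1}^n|x_i-y_{\pi(i)}|\Big).
$$
This function has values in $[0,1]$. It is computed by an architecture of size $8n+3$ with two hidden layers and weights $\pm1$.

\medskip

\noindent {\bf Theorem B.}
Let $d=2n$, where $n\geq4$ is a power of two, and let $G$ be an architecture on $\R^d$. Suppose that for every permutation $\pi$ there is a parameter vector $\theta$ with
$$
\|\varphi_\pi-f_{G,\theta}\|_{C([-1,1]^d)}<\frac12 .
$$
Then the size of $G$ is at least $c\,d\log d/\log\log d$, where $c>0$ is an absolute constant.

\medskip

Other large dimensions are covered by setting the surplus inputs to zero. The two theorems give a sharp contrast for large dimensional data. Consider all $[0,1]$-valued functions on $[-1,1]^d$ computed by networks of size at most $5d$. One CNN with $O(d)$ free parameters represents all of them with error zero. For large $d$, every fixed architecture of size $O(d)$ has worst-case error at least $1/2$, which is the error of the constant function $1/2$.

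The main tool for Theorem A is a factorization of nonlinear layers. A \emph{scalar layer} is a map $h\mapsto\sigma(w{*}h-b)$ of sequences on all of $\Z$, where $w$ is a mask and $b\in\R$. A layer with $K-1$ channels and radius $k\geq0$ maps $z:\Z\to\R^{K-1}$ to $\sigma(U{*}z+\beta)$, where
$$
(U{*}z)(n)=\sum_{|m|\leq k}U(m)z(n-m),\qquad U(m)\in\R^{(K-1)\times(K-1)},\quad \beta\in\R^{K-1}.
$$
The norm $\|\cdot\|_1$ is the sum of the absolute values of all entries. For $M>0$, let $E_M(z)$ be the scalar sequence whose $K^2$ entries starting at position $K^2n$ are
$$
M,\ z_1(n),\ \ldots,\ z_{K-1}(n),\ 0,\ \ldots,\ 0 .
$$
We call the entries $M$ \emph{markers}.

\medskip

\noindent {\bf Theorem C.}
Let $K\geq2$ and $B>0$, and let $(U,\beta)$ be a layer with $K-1$ channels and radius $k$. If
$$
M\geq\|\beta\|_1+2K\left(\|U\|_1+K\right)B,
$$
then some composition of $(k+2)K^2$ scalar layers maps $E_M(z)$ to $E_M(\sigma(U{*}z+\beta))$ for every $z$ with entries in $[0,B]$.

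\medskip

The scalar layers have at most $32$ times as many free parameters as the layer they replace. The output has the same form as the input, so the factorization can be repeated without downsampling.

\bigskip

\noindent{\bf Discussion}

\medskip

The results closest to Theorem A concern fully connected networks. Zhou \cite{ZhouDown} realized them by one-channel CNNs with a comparable number of parameters. Han, Liu, Lin and Zhou \cite{HLLZ} did so with scalar biases outside the pooling layers. Both constructions use downsampling adapted to the widths of the given network, and both pay for every entry of a weight matrix, including its zeros. Theorem A uses one architecture for all graphs and pays only for the connections that are present. For the functions $\varphi_\pi$ this reduces order $d^2$ parameters to order $d$.

Other transfer theorems use several channels \cite{PV20} or residual blocks \cite{OS}, and the theory for images in \cite{HLX} also uses several channels. Cai and Tai \cite{CaiTai} recently used zero padding and a single shared bias to prove qualitative universality of convolutional flows. As to rates, the exponent $r/d$ is known for purely convolutional networks and H\"older smoothness $r<(d+3)/2$ \cite{YZ, YFZ}. The exponent $2r/d$ was obtained, up to logarithms, with downsampling \cite{SJLH}.

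Our construction takes from \cite{Zhou} the factorization of a long filter into masks and the use of large biases to keep intermediate layers linear. The interleaving of channels is the polyphase representation of filter banks \cite{StrangNguyen}. The schedule by which we evaluate a graph is in the spirit of systolic arrays \cite{KL}. The markers let a single scalar threshold do the work of downsampling.

Theorem B is related to the theory of universal circuits. Valiant \cite{Valiant} constructed a graph of size $O(W\log W)$ in which every circuit of size $W$ can be routed; see \cite{Dao} for related universal families of structured matrices. Shannon's counting argument \cite{Shannon} shows that order $n\log n$ switches are needed to realize all permutations. That argument requires a bounded number of states for each switch. It does not apply to real weights, each of which can store arbitrarily many bits. Neurons can also mix signals, and mixing can be more efficient than routing \cite{LLL}. Counting the linear pieces of one target does not help either, because each $\varphi_\pi$ has a small network of its own.

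The idea of our proof is easiest to see for a linear network with $P$ edges that realizes every permutation matrix. Each minor of its matrix has degree at most one in each weight, as is familiar from Lindstr\"om's lemma \cite{Lindstrom}. A permutation is determined by the images of $r=\lceil\log_2n\rceil$ sets. Hence some product of $r$ minors is nonzero at that permutation and vanishes at all others. These $n!$ products are linearly independent, as in the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{RBG}. Therefore
$$
n!\leq(r+1)^P
$$
over any field. Most of the proof of Theorem B consists in recovering such minors from a scalar nonlinear function that is known only up to an error of $1/2$.

A Bene\v{s} network \cite{Benes}, with each signal $t$ carried as $\sigma(t)-\sigma(-t)$, gives one architecture of size $O(d\log d)$ that represents all $\varphi_\pi$. So Theorem B is sharp up to the factor $\log\log d$. We do not know whether this factor can be removed, nor whether a superlinear bound holds when $d$ is fixed and $W$ grows. Theorem A counts parameters: it does not bound their magnitudes or describe training from a random initialization.

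\bigskip

\noindent{\bf Methods}

\medskip

We begin with three facts. Intervals of positions are intervals of integers, and a filter has radius $k$ if it is supported in $[-k,k]$.

\medskip

\noindent{\it (i) Long filters.} If $u$ has radius $k\geq1$, then on sequences bounded by a given constant $B$ the map $h\mapsto\sigma(u{*}h-b)$ is a composition of $k$ scalar layers.

This is the argument of \cite{Zhou}. A real polynomial of degree at most $2k$ is a product of $k$ real polynomials of degree at most two. Thus $u=w^{(k)}{*}\cdots{*}w^{(1)}$ for some masks. Put $B_0=0$, $B_k=-b$, and $B_j=B\|w^{(j)}{*}\cdots{*}w^{(1)}\|_1$ for $0<j<k$. With the biases $b^{(j)}=B_{j-1}\sum_iw^{(j)}_i-B_j$, the argument of $\sigma$ in layer $j$ is $w^{(j)}{*}\cdots{*}w^{(1)}{*}h+B_j$. It is nonnegative for $j<k$.

\medskip

\noindent{\it (ii) Windows.} Suppose that layer $j$ of a CNN agrees with a sequence $h$ on $[-m,m]\subseteq I_j$. Then layer $j+k$ agrees on $[-m+k,m-k]$ with the result of applying the corresponding $k$ scalar layers to $h$. This holds because masks have radius one.

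\medskip

\noindent{\it (iii) One arbitrary bias vector.} Let $m\geq d$, let $u$ have radius $m$, and let $\beta$ be any sequence on $[-m,m]$. There is a CNN of depth $7m+1$ whose last layer equals $\sigma(u{*}x+\beta)$ on $[-m,m]$ for all $x\in[-R,R]^d$.

To see this, use the identity mask in the first $4m+1$ layers, with $b^{(1)}=-R$, $b^{(2m+1)}=-1$ and all other biases zero. The result is $x+g$, where $g=R\,{\bf 1}_{I_1}+{\bf 1}_{I_{2m+1}}$. The leftmost nonzero entry of $g$ is at position $-2m$. For filters $v$ supported in $[m,3m]$, the equations
$$
(v{*}g)_i=\beta_i-(u{*}g)_i,\qquad i\in[-m,m],
$$
therefore form a triangular system with nonzero diagonal. Let $v$ be its solution. Since $v{*}x$ vanishes on $[-m,m]$, we have $(u+v){*}(x+g)=u{*}x+\beta$ there. Now apply (i) and (ii) to the filter $u+v$ of radius $3m$ and the window $[-4m,4m]\subseteq I_{4m+1}$.

\bigskip

\noindent{\bf Proof of Theorem A.}
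Put $K=22$, $p=K^2$ and $\delta=1/(4K^2)$. It suffices to prove the statement with a given $R$, since $R$ can be taken as large as we wish.

\medskip

\noindent{\it Step 1. Placing the graph on a line.}
Choose $D\equiv1\pmod p$ with $d\leq D<d+p$. Let $u$ be the filter equal to $1$ at $0,D,\ldots,(p-1)D$ and zero elsewhere. Then $u{*}x$ consists of $p$ disjoint copies of $x$ inside $[1,pD]$. Exactly one copy of $x_i$ lies at a position congruent to $2$ modulo $p$. Write this position as $pn_i+2$. The numbers $n_i$ are distinct and lie in $[0,D-1]$.

Give the $i$-th input node the label $n_i$. Add a node with label $D$ and constant value $1$, and regard each bias as the weight of an edge from this node. Label the remaining nodes $D+1,\ldots,N$ in a topological order that ends with the output node. Then $N\leq D+W$.

There are now $W$ edges. List them as $i_t\to j_t$, $t=1,\ldots,W$, with $j_1\leq j_2\leq\cdots\leq j_W$, and number the parameters so that edge $t$ has weight $\theta_t$. We have $0\leq i_t<j_t$, and the numbers $j_t+t$ are strictly increasing.

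\medskip

\noindent{\it Step 2. Evaluating the graph by a local rule.}
We send one packet for each edge along the line. It collects a value at the tail of its edge and delivers it at the head.

Each cell $n\in\Z$ holds five numbers: a partial sum $A(n)$, a floor $L(n)$, two counters $S(n),T(n)$, and a load $Q(n)$. Initially
$$
A(n_i)=x_i,\quad L(n_i)=-R,\quad A(D)=1,\quad S(-t)=i_t+t,\quad T(-t)=j_t+t
$$
for $1\leq i\leq d$ and $1\leq t\leq W$, and all other entries are zero. In round $\tau=1,\ldots,N+W$ the floor stays fixed and the other numbers are replaced by
\begin{equation}\label{rule}
\begin{aligned}
S'(n)&=S(n-1)-1,\qquad T'(n)=T(n-1)-1,\\
Q'(n)&=Q(n-1)+{\bf 1}_{\{S'(n)=0\}}\max\{A(n),L(n)\},\\
A'(n)&=A(n)+\lambda_\tau\,{\bf 1}_{\{T'(n)=0\}}\,Q(n-1).
\end{aligned}
\end{equation}
Here $\lambda_\tau=\theta_t$ if $\tau=j_t+t$, and $\lambda_\tau=0$ if there is no such $t$.

After round $\tau$, the packet that started in cell $-t$ is in cell $\tau-t$, with counters $i_t+t-\tau$ and $j_t+t-\tau$. All counters outside the packets equal $-\tau$. Thus packet $t$ reads cell $i_t$ in round $i_t+t$, and adds $\theta_t$ times the value read to cell $j_t$ in round $j_t+t$. No other readings or additions occur.

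If edge $t'$ enters the node $i_t$, then $j_{t'}=i_t<j_t$. Hence $t'<t$ and $j_{t'}+t'<i_t+t$. So every addition to a cell is complete before that cell is read. By induction over the labels, the value read is the value of the node: $x_i$ at an input, $1$ at $D$, and $\sigma(A)$ at a hidden node. After the last round,
$$
A(N)=f_{G,\theta}(x).
$$

\medskip

\noindent{\it Step 3. One round in scalar layers.}
By compactness there is a number $B\geq R$ that bounds the absolute values of all five quantities, in all cells and rounds, for all $x\in[-R,R]^d$ and $\theta\in[-R,R]^W$. Store $A,L,S,T,Q$, each increased by $B$, in channels $2,4,6,8,10$ of a sequence $z$ with $K-1$ channels. The other channels are zero. We use the identity
$$
{\bf 1}_{\{q=0\}}\,y=\sigma(y-B|q|)-\sigma(-y-B|q|),\qquad q\in\Z,\quad |y|\leq B .
$$

A first layer, of radius one, computes $A(n)$, $L(n)$, $S'(n)$, $T'(n)$ and $Q(n-1)$, each increased by $B$, together with $\sigma(\pm S'(n))$, $\sigma(\pm T'(n))$ and $\sigma(A(n)-L(n))$. A second layer, of radius zero, keeps the first five of these numbers and computes
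$$
X_\pm=\sigma\big(\pm\max\{A(n),L(n)\}-B|S'(n)|\big),\quad
Y_\pm=\sigma\big(\pm Q(n-1)-B|T'(n)|\big).
$$
This is possible because $\max\{A,L\}=L+\sigma(A-L)$ and $|q|=\sigma(q)+\sigma(-q)$. Both layers write only to the ten even channels, and all entries lie in $[0,2B]$. For large $M$, Theorem C carries out both layers on $E_M(z)$.

Next apply the single scalar layer
\begin{equation}\label{mult}
h_i\mapsto\sigma(h_i+ah_{i-1}),\qquad a=\delta\,\frac{\lambda_\tau+R}{2R}\in[0,\delta].
\end{equation}
The odd channels, including the last one, are zero. Hence this layer leaves the markers, the even channels and the zero padding of each block unchanged. It writes $az_c$ to channel $c+1$ for each even $c\geq2$, and $aM$ to channel $1$. If $\delta M\geq2B$, all channels now lie in $[0,\delta M]$.

A third layer, of radius zero, erases channel $1$ and keeps the others. It has $\beta=0$ and $\|U\|_1=K-2$. Since $2K(2K-2)\delta M\leq M$, Theorem C applies to it with the bound $\delta M$. After it the channels again lie in $[0,2B]$.

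A fourth layer, of radius zero, forms
$$
Q'(n)=Q(n-1)+X_+-X_-,\qquad
A'(n)=A(n)+\frac{2R}{\delta}(aY_+-aY_-)-R(Y_+-Y_-),
$$
and stores the new state in the original format. This is (\ref{rule}), because $2Ra/\delta-R=\lambda_\tau$.

The matrices and biases of the four layers depend only on $B$ and $R$. So one sufficiently large $M$ serves in all rounds, for all $x$ and $\theta$. A round takes $9p+1$ scalar layers, and the whole evaluation takes
$$
k_0=(9p+1)(N+W).
$$
The parameter $\theta_t$ enters only through the coefficient $a$ of (\ref{mult}) in round $j_t+t$. We take this coefficient as $a_t$.

\medskip

\noindent{\it Step 4. Input and output.}
Let $\ell=k_0+p(N+1)$, and let $z^0(x)$ be the initial state in the format of Step 3. We can write $E_M(z^0(x))=y(x)+\gamma$. Here $y(x)$ equals $x_i+R$ at the positions $pn_i+2$ and is zero elsewhere, and $\gamma$ is a nonnegative sequence independent of $x$ and $\theta$.

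Apply (iii) with $m=4\ell$ and the filter $u$ of Step 1. On $[-\ell,\ell]$ take $\beta_i=R$ at the positions $pn_1+2,\ldots,pn_d+2$, and $\beta_i=-R$ at the others. Take $\beta_{i-3\ell}=\gamma_i$ for $i\in[-\ell,\ell]$, and let $\beta$ vanish elsewhere. The resulting layer $h$ satisfies
$$
h_i=y_i(x),\qquad h_{i-3\ell}=\gamma_i,\qquad i\in[-\ell,\ell].
$$
By (i) and (ii), another $3\ell$ layers produce $h_i+h_{i-3\ell}=E_M(z^0(x))_i$ on $[-\ell,\ell]$.

Append the $k_0$ layers of Step 3. By (ii), the last layer is correct on $[-p(N+1),p(N+1)]$. Its entries at $pN$ and $pN+2$ are $M$ and $f_{G,\theta}(x)+B$, so a fixed linear combination of them is $f_{G,\theta}(x)$. The depth is $31\ell+1+k_0\leq C(W+d)$. Any larger depth is reached by appending identity masks with zero biases.

\medskip

\noindent{\it Step 5. Images.}
Let $d=q^2$, with pixels indexed by (row, column) in $\{1,\ldots,q\}^2$. Consider the filter $F$ on $\Z^2$ with symbol
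$$
\sum_{k=0}^{q-1}(\zeta_1\zeta_2)^{kq}\cdot\sum_{k'=0}^{q-1}\zeta_1^{-k'(q+1)} .
$$
Each factor is a polynomial of degree less than $d$ in one monomial, $\zeta_1\zeta_2$ or $\zeta_1^{-1}$. So $F$ is a convolution of $2d$ masks of size $3\times3$. It sends pixel $(i,j)$ to the positions $(i+kq-k'(q+1),\,j+kq)$. Such a position lies in row $1$ exactly when $i-1=k'+(k'-k)q$, that is, when $k=k'=i-1$. Thus row $1$ of $F{*}x$ lists the pixels of $x$ in columns $1,\ldots,d$.

Now repeat the proof of (iii) with square windows and $2d$ more identity layers. Use the filter $F{*}(u+v)$, with $u$ and $v$ acting along rows. The array $g$ is nonnegative and $F$ moves nothing to the left, so the leftmost nonzero entry in row $1$ of $F{*}g$ is again in column $-2m$. The triangular system is therefore solvable, and (iii) holds in row $1$ with depth $7m+4d+1$. All later masks act along rows, so row $1$ evolves as in Steps 3 and 4. This proves Theorem A.

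\bigskip

\noindent{\bf Proof of Theorem B.}
Let $P$ be the size of $G$, and put $n=2^r$ and $\varepsilon=1/n$. Let $g_\pi$ be the approximant of $\varphi_\pi$, and let $\Pi$ be the matrix with $(\Pi y)_i=y_{\pi(i)}$. We have $g_\pi(\Pi y,y)>1/2$, while $g_\pi<1/2$ wherever $\varphi_\pi=0$. Hence for each $y\in[-1,1]^n$, every maximizer $x$ of $g_\pi(\cdot,y)$ on $[-1,1]^n$ satisfies
\begin{equation}\label{near}
\|x-\Pi y\|_1\leq\varepsilon n .
\end{equation}
Only (\ref{near}) and $0<\varepsilon\leq1$ will be used until the last paragraph. We write $A_{S,T}$ for the submatrix of $A$ with rows $S$ and columns $T$, where $|S|=|T|$. An empty determinant equals one.

\medskip

\noindent{\it Step 1. A linear piece that follows the permutation.}
Fix $\pi$. Given $\tau_v\in\{0,1\}$ for each hidden node $v$, replace $\sigma$ at $v$ by multiplication by $\tau_v$. The argument at $v$ becomes an affine function $l_v^\tau(x,y)$. The polyhedra
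$$
\{(x,y):(2\tau_v-1)\,l^\tau_v(x,y)\geq0\ \hbox{ for all hidden } v\}
$$
cover $\R^{2n}$, and $g_\pi$ is affine on each of them. For the input node $v$ carrying $x_i$, put $l_v^\tau=x_i$.

For fixed $y$, intersect these polyhedra with the cube $[-1,1]^n\times\{y\}$. Some maximizer of $g_\pi(\cdot,y)$ is a vertex of one of the resulting polytopes. It therefore solves a system
\begin{equation}\label{vertex}
l^\tau_v(x,y)=\kappa_v,\qquad v\in V,
\end{equation}
whose matrix in $x$ is invertible. Here $V$ is a set of $n$ nodes, with $\kappa_v=0$ at hidden nodes and $\kappa_v=\pm1$ at nodes carrying some $x_i$. There are at most $4^P3^n$ such systems, and each has a solution of the form $x=Ay+a$. By (\ref{near}), for one of them the set
$$
Y=\{y\in[-1,1]^n:\|(A-\Pi)y+a\|_1\leq\varepsilon n\}
$$
has volume at least $2^n4^{-P}3^{-n}$. Fix this system, and denote its matrix $A$ by $A^\pi$ and its node set by $V^\pi$.

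Let $E=A^\pi-\Pi$, and suppose that $\det E_{S,T}\neq0$ with $|S|=|T|=k\geq1$. The $\ell^1$ ball of radius $\varepsilon n$ in $\R^k$ has volume $(2\varepsilon n)^k/k!$. Integrating first over the coordinates in $T$, we get
$$
{\rm vol}(Y)\leq2^{n-k}\,\frac{(2\varepsilon n)^k}{k!\,|\det E_{S,T}|}.
$$
Since $n^k/k!\leq e^n\leq3^n$, every minor of $E$, including the empty one, satisfies
\begin{equation}\label{minorE}
|\det E_{S,T}|\leq Q\,\varepsilon^{|S|},\qquad Q:=4^P9^n .
\end{equation}

\medskip

\noindent{\it Step 2. Minors that recognize the image of a set.}
We use the expansion
$$
\det(X+X')_{S,T}=\sum_{S'\subseteq S,\ T'\subseteq T,\ |S'|=|T'|}\pm\det X_{S',T'}\,\det X'_{S\setminus S',\,T\setminus T'} .
$$
The minor $\det\Pi_{S',T'}$ is $\pm1$ if $T'=\pi(S')$ and zero otherwise. In the expansion of $A^\pi=\Pi+E$ there are thus at most $2^n$ nonzero terms, each with $|S\setminus S'|\geq|\pi(S)\setminus T|$. By (\ref{minorE}),
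\begin{equation}\label{upper}
|\det A^\pi_{S,T}|\leq2^nQ\,\varepsilon^{|\pi(S)\setminus T|}.
\end{equation}
Next expand $\det(A^\pi-E)_{S,\pi(S)}=\pm1$, which has at most $4^n$ terms. We find $S'\subseteq S$ and $T'\subseteq\pi(S)$, depending on $\pi$ and $S$, such that
$$
|\det A^\pi_{S',T'}|\geq4^{-n}Q^{-1}\varepsilon^{-|S\setminus S'|}>0 .
$$
For any permutation $\rho$ we have $|\rho(S')\setminus T'|\geq|\rho(S)\setminus\pi(S)|-|S\setminus S'|$. Applying (\ref{upper}) to $\rho$ gives
\begin{equation}\label{ratio}
|\det A^\rho_{S',T'}|\leq8^nQ^2\,\varepsilon^{|\rho(S)\setminus\pi(S)|}\,|\det A^\pi_{S',T'}| .
\end{equation}

\medskip

\noindent{\it Step 3. Many well separated permutations.}
For $t=1,\ldots,r$, let $S_t$ be the set of $i$ for which the $t$-th binary digit of $i-1$ is one. The indicator vectors of $\pi(S_1),\ldots,\pi(S_r)$ form a binary word of length $rn$ that determines $\pi$. The Hamming distance between the words of $\pi$ and $\rho$ is $2\sum_t|\rho(S_t)\setminus\pi(S_t)|$. By the binary entropy bound, a Hamming ball of radius $rn/4$ contains at most $2^{0.82rn}$ words.

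There are $n!\geq2^{rn-2n}$ permutations and at most $2^{P+n}$ possible sets $V^\pi$. Take the most frequent set $V$, and select permutations with $V^\pi=V$ greedily. We obtain a family ${\mathcal C}$ with
\begin{equation}\label{code}
|{\mathcal C}|\geq2^{0.18rn-P-3n},\qquad
\sum_{t=1}^r|\rho(S_t)\setminus\pi(S_t)|\geq\frac{rn}8\quad\hbox{for distinct }\pi,\rho\in{\mathcal C}.
\end{equation}

\medskip

\noindent{\it Step 4. Counting polynomials.}
Attach a variable $\xi_e$ to each edge of $G$. Let $D(\xi)=(D_x\ D_y)$ be the $n\times2n$ matrix with rows indexed by $V$ and columns by the inputs, defined as follows. Its entry is the sum, over all directed paths from the given input to $v\in V$, of the product of the variables on the path. A path of length zero contributes one.

A path uses an edge $e$ at most once. The paths through $e$ are the concatenations of a path to its tail, the edge itself, and a path from its head. Hence $D=D_0+\xi_eD_1$, where $D_0$ and $D_1$ do not involve $\xi_e$ and $D_1$ has rank at most one. It follows that every minor of $D$ has degree at most one in each variable.

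Let $\Delta_{S,T}(\xi)$ be the $n\times n$ minor of $D$ with the columns $x_i$, $i\notin S$, and $y_j$, $j\in T$. For $\rho\in{\mathcal C}$, obtain $\xi^\rho$ from the weights of $g_\rho$ by setting to zero those that leave a hidden node with $\tau_v=0$, where $\tau$ is the pattern chosen for $\rho$ in Step 1. Then $D(\xi^\rho)$ is the matrix of the system (\ref{vertex}). So it equals $D_x(\xi^\rho)\,(I\ \ {-A^\rho})$, and
$$
\Delta_{\emptyset,\emptyset}(\xi^\rho)\neq0,\qquad
\Delta_{S,T}(\xi^\rho)=\pm\Delta_{\emptyset,\emptyset}(\xi^\rho)\det A^\rho_{S,T}.
$$

For $\pi\in{\mathcal C}$, let $(S_t',T_t')$ be the pair given by Step 2 for $\pi$ and $S_t$. Define
$$
F_\pi(\xi)=\prod_{t=1}^r\Delta_{S'_t,T'_t}(\xi),\qquad
\Phi_{\pi\rho}=\frac{F_\pi(\xi^\rho)}{\Delta_{\emptyset,\emptyset}(\xi^\rho)^r}.
$$
By Step 2 and (\ref{code}), we have $\Phi_{\pi\pi}\neq0$ and
$$
|\Phi_{\pi\rho}|\leq\left(8^nQ^2\varepsilon^{n/8}\right)^r|\Phi_{\pi\pi}|,\qquad\rho\neq\pi .
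$$

Suppose first that $16^nQ^2\varepsilon^{n/8}\leq1$. The factor on the right is then at most $2^{-rn}\leq1/|{\mathcal C}|$. So $\Phi$ is strictly diagonally dominant, hence invertible, and the polynomials $F_\pi$ are linearly independent. They have degree at most $r$ in each of at most $P$ variables. Therefore $|{\mathcal C}|\leq(r+1)^P$, which we combine with (\ref{code}).

In the remaining case, $\varepsilon^{-n/8}<16^nQ^2\leq2^{4P+11n}$. In both cases,
\begin{equation}\label{final}
P\geq n\,\min\left\{\frac{0.18\,r-3}{1+\log_2(r+1)},\ \ \frac1{32}\log_2\frac1\varepsilon-3\right\}.
\end{equation}

Since $\log_2(1/\varepsilon)=r=\log_2n$, this is the asserted bound for all large $n$. The finitely many other values of $n$ are covered by decreasing $c$, because $P\geq1$. This proves Theorem B.

\bigskip

The same proof applies to the normalized networks with one hidden layer $\psi_\pi=\frac1n\sum_i|x_i-y_{\pi(i)}|$. If $-g_\pi$ approximates $\psi_\pi$ within $\varepsilon/2$, then (\ref{near}) holds, and so does (\ref{final}). For fixed $\kappa$ and large $n$, an architecture of size $\kappa n$ must therefore have $\varepsilon\geq2^{-32(\kappa+3)}$. Its error on these functions does not tend to zero as the dimension grows.

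\bigskip

\noindent{\bf Proof of Theorem C.}
Put $p=K^2$, and treat the marker as a channel $z_0(n)=M$. We use two layouts. Channel $c\in\{0,\ldots,K-1\}$ of cell $n$ sits at position $pn+c$ in the \emph{narrow} layout and at $pn+Kc$ in the \emph{wide} layout. All other entries are zero. The narrow layout is $E_M(z)$.

Let $h$ contain $z$ in one layout, with offsets $\alpha_c$, and let $\gamma_e$ be the offsets of the other layout. Thus $(\alpha_c,\gamma_e)$ is $(c,Ke)$ or $(Kc,e)$. In either case the $K^2$ differences $\gamma_e-\alpha_c$ are distinct modulo $p$. We claim that one long filter and one threshold produce $\sigma(U{*}z+\beta)$ in the other layout, provided that
\begin{equation}\label{cond}
M\geq\|\beta\|_1\qquad\hbox{and}\qquad M\geq(K+2)\,\Gamma B,\qquad\hbox{where }\Gamma=\|U\|_1+1 .
\end{equation}
Define a filter $u$ of radius $(k+1)p$ by
$$
u_{pm+\gamma_e-\alpha_c}=U_{ec}(m),\qquad u_{\gamma_e}=\Gamma+\frac{\beta_e}M,\qquad u_0=\Gamma+1,
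$$
for $1\leq e,c\leq K-1$ and $|m|\leq k$, with all other entries zero. These indices are distinct, so $u$ is well defined. At the positions of the new layout,
$$
(u{*}h)_{pn}=\Gamma M+M,\qquad (u{*}h)_{pn+\gamma_e}=\Gamma M+(U{*}z)_e(n)+\beta_e\quad(e\geq1).
$$

At any other position $i$, the markers meet only entries of $u$ whose indices are congruent to $i$ modulo $p$. These are entries of $U$ or zeros, so the markers contribute at most $\|U\|_1M$. The other channels contribute at most
$$
\|u\|_1B\leq\left(\|U\|_1+K\Gamma+2\right)B\leq(K+2)\Gamma B\leq M .
$$
Hence $(u{*}h)_i\leq\Gamma M$. It follows that $\sigma(u{*}h-\Gamma M)$ is exactly $\sigma(U{*}z+\beta)$ in the new layout, with markers $M$. This proves the claim.

First apply the claim to the identity layer, passing from the narrow layout to the wide one. Since $z\geq0$, this leaves $z$ unchanged. Then apply it to $(U,\beta)$, passing back to the narrow layout. Because $K+2\leq2K$, the hypothesis on $M$ implies (\ref{cond}) both times. By (i), the two maps take $p$ and $(k+1)p$ scalar layers. This proves Theorem C.

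\end{document}
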